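# The Price of Stable Inversion for Prediction in Ill-posed Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear model $Y=X\beta+\sigma\xi$, an estimator may be judged by its prediction risk or by its estimation risk. Oracle inequalities are known for each risk, but the sharp ones use different data-driven cut-off frequencies. We ask how much prediction accuracy an arbitrary estimator must give up in order to keep an oracle inequality for the estimation risk. For every matrix $X$ we find this price, up to a factor $1+\epsilon$ and an additive term independent of $X$. One estimator attains it together with the best possible estimation bound. If the eigenvalues of $X^\top X$ decay as $e^{-\nu k}$, the price is asymptotically negligible exactly when $\nu\le 0.31275\ldots$ For larger $\nu$, every estimator that predicts asymptotically as well as the best spectral cut-off has infinite estimation risk at every $\beta\in\ell_2$.

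**Keywords:** ill-posed linear model, spectral cut-off, prediction risk, estimation risk, oracle inequality, lower bound.

**Mathematics Subject Classification:** Primary 62C20; secondary 62J05, 62G05.

## 1 Introduction and main results

Suppose we observe
$$Y=X\beta+\sigma\xi,$$
where the $n\times p$ matrix $X$ and the noise level $\sigma$ are known and $\xi$ is a standard white Gaussian noise. Let $1=\lambda(1)\ge\lambda(2)\ge\dots>0$ be the eigenvalues of $X^\top X$, let $e_k$ be its eigenvectors, and put $\beta(k)=\langle\beta,e_k\rangle$. The condition $\lambda(1)=1$ is only a normalization. We allow $p=\infty$ with $\beta\in\ell_2$. The singular value decomposition reduces the data to
$$Z_k=\theta_k+\xi_k,\qquad \theta_k=\sqrt{\lambda(k)}\,\beta(k)/\sigma,$$
with independent standard Gaussian $\xi_k$. Put
$$a_0=1,\qquad a_k=\frac1{\lambda(k)},\qquad V_m=\sum_{k=1}^m a_k,\qquad L_m=\log V_m .$$
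The spectral cut-off estimator $\hat\beta^m=\sigma\sum_{k\le m}\sqrt{a_k}Z_ke_k$ has the prediction and estimation risks
$$\mathbf E\|X(\hat\beta^m-\beta)\|^2=\sum_{k>m}\lambda(k)\beta^2(k)+\sigma^2m,\qquad 
\mathbf E\|\hat\beta^m-\beta\|^2=\sum_{k>m}\beta^2(k)+\sigma^2V_m .$$
Their minima over $m\ge1$ are the oracle risks $r_\circ(\beta)$ and $R_\circ(\beta)$.

The first oracle can be mimicked for any $X$. The following result of Kneip [11] is quoted in the form given in [6].

**Theorem 1** *If $\bar m$ minimizes $\|Y-X\hat\beta^m\|^2+2\sigma^2m$, then, with an absolute constant $C$,*
$$\mathbf E\|X(\hat\beta^{\bar m}-\beta)\|^2\le r_\circ(\beta)+C\sigma\sqrt{r_\circ(\beta)} .\tag{1.1}$$

The second oracle risk must be enlarged when the eigenvalues decay fast. Let
$$\phi(s)=\tfrac12[s-\log(1+s)],\qquad s\ge0,$$
be the Kullback–Leibler divergence of $\mathcal N(0,1+s)$ from $\mathcal N(0,1)$, and define
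$$U_m=\max\Big\{\sum_{k=1}^m a_ks_k:\ \sum_{k=1}^m\phi(s_k)\le L_m\Big\},\qquad H_m=\max(V_m,U_m),$$
$$R_*(\beta)=\min_{m\ge1}\Big\{\sum_{k>m}\beta^2(k)+\sigma^2H_m\Big\}\ \ge R_\circ(\beta).$$
Up to normalization and the choice of the level $L_m$, the quantity $U_m$ is the penalty of Golubev [9], which develops the risk hull method of [3]. The oracle inequality in [9] contains the sum of $V_m$ and that penalty. It has the following consequence.

**Theorem 2** *For some absolute constant $D$, there is a data-driven spectral cut-off estimator $\hat\beta$ such that*
$$\mathbf E\|\hat\beta-\beta\|^2\le D\,R_*(\beta)\quad\text{for all }\beta.\tag{1.2}$$

We call any estimator *stable* if it satisfies (1.2) for some $D$.

Chernousova and Golubev [6] asked whether the estimator of Theorem 1 is also good for estimation. They proved that it is rate optimal over ellipsoids when the spectrum is polynomial, and Li and Werner [13] extended this to general filters. Pointwise estimation bounds for rules based on the residuals were obtained in [1, 10], up to constant factors and for polynomial-type spectra. For such spectra blockwise shrinkage is sharp adaptive [5], even for a function and its derivatives at once [7]. For severely ill-posed models, sharp results on the estimation risk alone are given in [4, 8], and [14] documents difficulties of unbiased risk estimation.

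These papers leave open whether the two goals are compatible at all. **How well can a stable estimator predict?** To our knowledge this question has not been studied. We answer it for all estimators and all spectra.

Fix $D\ge1$. With $\log_+=\max(\log,0)$, put
$$x(j,k)=\log_+\frac{a_k}{Da_j},\qquad \gamma_m=m+x(0,m).$$
For integers $n_1\ge0$ and $n_2\ge1$, let
$$F(n_1,n_2,x)=\max\Big\{\frac{n_1s}{1+s}+n_2t:\ s,t\ge0,\ n_1\phi(s)+n_2\phi(t)\le x\Big\}.$$
The answer is that the dimension $m$ in the prediction oracle must be replaced by
$$h_D(m)=\max\Big\{m,\ \max_{0\le j\le k<m}\big[\,j+F\big(k-j,\,m-k,\,x(j,k+1)\big)\big]\Big\}.\tag{1.3}$$

Informally, (1.3) arises as follows. If the signal occupies only the first $j$ frequencies, stability allows the estimator to be active beyond $k$ only with probability about $e^{-x(j,k+1)}$. It therefore stays inactive there under every alternative within divergence $x(j,k+1)$. Such an alternative costs the Bayes risk $s/(1+s)$ per frequency on $(j,k]$, and the whole signal energy $t$ per frequency on $(k,m]$.

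**Proposition 1** *Let $\psi(z)=-z-\log(1-z)$. Then*
$$2a_mL_m\le U_m\le2\sqrt{a_mV_mL_m}+2a_mL_m,\qquad H_m\le V_m+3a_mL_m\le V_m^4,\tag{1.4}$$
$$U_m=\min_{0<u<1/a_m}\frac1u\Big[2L_m+\sum_{k=1}^m\psi(ua_k)\Big],\qquad m\ge2.\tag{1.5}$$
*The function $F$ is nondecreasing and subadditive in $x$, and*
$$2x\le F(n_1,n_2,x)\le2\sqrt{(n_1+n_2)x}+2x,\qquad \gamma_m\le2h_D(m).\tag{1.6}$$

*Proof.* We have $2\phi(s)\le s\le2\sqrt{\phi(s)}+2\phi(s)$, where the second inequality follows from $e^z\ge1+z+z^2/2$ for $z\ge0$. With the Cauchy–Schwarz inequality this gives (1.4) and the bounds on $F$. Taking $j=0$ and $k=m-1$ in (1.3) gives the bound on $\gamma_m$. The function $F$ is concave in $x$ and vanishes at zero, so it is subadditive.

Finally, $zs\le2\phi(s)+\psi(z)$, with equality at $s=z/(1-z)$. Applied with $z=ua_k$, this gives "$\le$" in (1.5). Equality holds for the $u$ at which the numbers $s_k=ua_k/(1-ua_k)$ satisfy $\sum\phi(s_k)=L_m$. □

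The next two theorems are the main results. Their constants depend neither on $X$ nor on $D$.

**Theorem 3** *For every $\epsilon\in(0,1)$ there is $K=K(\epsilon)$ with the following property. For any $X$ and any $D\ge1$, one estimator $\hat\beta$ satisfies, for all $\beta$,*
$$\mathbf E\|\hat\beta-\beta\|^2\le D\big[(1+\epsilon)R_*(\beta)+K\sigma^2\big],\tag{1.7}$$
$$\mathbf E\|X(\hat\beta-\beta)\|^2\le(1+\epsilon)\min_{m\ge1}\Big\{\sum_{k>m}\lambda(k)\beta^2(k)+\sigma^2h_D(m)\Big\}+K\sigma^2 .\tag{1.8}$$

Let $\mathcal S_m$ be the span of $e_1,\dots,e_m$.

**Theorem 4** *For every $\epsilon\in(0,1)$ there is $K=K(\epsilon)$ such that the following holds for any $X$, $D\ge1$, $m$, and any estimator $\hat\beta$.*

*(i) If $\hat\beta$ satisfies (1.2), then*
$$\sup_{\beta\in\mathcal S_m}\mathbf E\|X(\hat\beta-\beta)\|^2\ge\sigma^2\big[(1-\epsilon)h_D(m)-K\big].\tag{1.9}$$

*(ii) Suppose only that $\mathbf E\|\hat\beta\|^2\le D\sigma^2$ at $\beta=0$. Then for all $0\le k<m$*
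$$\sup_{\beta\in\mathcal S_m}\mathbf E\|X(\hat\beta-\beta)\|^2\ge\sigma^2\big[(1-\epsilon)F\big(k,m-k,x(0,k+1)\big)-\epsilon\gamma_m-K\big],\tag{1.10}$$
*and, provided $L_m\ge K(1+\log D)$,*
$$\sup_{\beta\in\mathcal S_m}\mathbf E\|\hat\beta-\beta\|^2\ge(1-\epsilon)\sigma^2H_m .\tag{1.11}$$

These bounds match. Since $R_*\ge\sigma^2$, inequality (1.7) implies (1.2) with $(2+K)D$ in place of $D$. Such a change of $D$ is negligible, because by Proposition 1
$$h_{CD}(m)\le h_D(m)\le h_{CD}(m)+2\sqrt{m\log C}+2\log C,\qquad C\ge1.\tag{1.12}$$
Thus $h_D$ describes the whole trade-off between the two risks. For $D=1$, inequality (1.7) is itself sharp by (1.11). It improves on [9] by replacing the sum of the variance and the penalty with their maximum.

Now let $p=\infty$ and fix $\sigma$. Say that an estimator has *prediction constant* $C$ if its prediction risk minus $Cr_\circ(\beta)$ is bounded above on $\ell_2$. Define an *estimation constant* in the same way, using $R_\circ(\beta)$.

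**Theorem 5** *The infimum of the prediction constants of stable estimators, and the infimum of the estimation constants of all estimators, are respectively*
$$C_{\rm pr}=\limsup_{m\to\infty}\frac{h_1(m)}m,\qquad C_{\rm est}=\limsup_{m\to\infty}\frac{H_m}{V_m}.$$
*The estimators of Theorem 3 with $D=1$ approach both infima as $\epsilon\to0$.*

*Proof.* The upper bounds follow from (1.7) and (1.8). On $\mathcal S_m$ we have $r_\circ\le\sigma^2m$ and $R_\circ\le\sigma^2V_m$, so the lower bounds follow from (1.9), (1.11) and (1.12). □

**Remark.** No data-driven cut-off can replace the estimator of Theorem 3, even for $\lambda(k)=k^{-\alpha}$ with $\alpha>0$, where $C_{\rm pr}=C_{\rm est}=1$. Put $\tau=\sqrt{\alpha+1}$ and let $\theta$ have a single nonzero coordinate, $\theta_m^2=m/\tau$. Let $w$ be the probability that the selected frequency is at least $m$. By the law of large numbers, the ratios of the two risks to their oracles are at least $1-w+w\tau-o(1)$ and $w+(1-w)\tau-o(1)$ as $m\to\infty$. So the two constants of any cut-off rule add up to at least $1+\sqrt{\alpha+1}$.

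Our estimator uses two frequency bands instead. Below, all intervals consist of integers and $\|z\|_A^2=\sum_{k\in A}z_k^2$. Fix $\delta\in(0,1/2]$ and set
$$c=\delta^2/128,\qquad \eta=c\delta,\qquad T=\lceil8/\eta\rceil .$$
These values are convenient for the proofs and are not tuned for numerical use.

1. For an interval $A$, put $\hat s_A=(\|Z\|_A^2/|A|-1)_+$ and $I_A=|A|\phi(\hat s_A)$. Both are zero if $A$ is empty. Call $k\ge2$ *admitted* if for every $1\le j<k$ there is $l\ge k$ with
$$I_{(j,k)}+I_{[k,l]}\ge x(j,k)+\delta\gamma_l .\tag{1.13}$$
Let $\hat k$ be the largest admitted index, or $1$ if there is none.

2. Let $\mathcal G$ be the set of indices $\max\{m:H_m\le(1+\delta)^i\}$, $i=0,1,\dots$ Let $\hat m$ minimize over $\mathcal G$ the criterion
$$\operatorname{crit}(m)=-\sum_{k\le m}a_k(Z_k^2-1)+(1+\delta)H_m .$$

3. If $\hat m\le\hat k$, put $S=[1,\hat k]$. Otherwise let $\hat\jmath$ minimize $\sum_{\hat k<k\le j}(Z_k^2-2)$ over $j\in[\hat k,\hat m]$, and put $S=[1,\hat k]\cup(\hat\jmath,\hat m]$.

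4. Split the frequencies into consecutive blocks $G$ of length $T$. On each block put $\check\theta_k=(1-T/\|Z\|_G^2)_+Z_k$. On a final incomplete block put $\check\theta_k=Z_k$. The estimator is
$$\hat\beta=\sigma\sum_{k\in S}\sqrt{a_k}\,\check\theta_k\,e_k .$$

Step 2 adapts the penalty of [9], and Step 4 is the usual blockwise Stein rule [5, 15]. The lower bounds use a change of measure in the tradition of Lepski [12] and Brown and Low [2]. Yang [16] proved an incompatibility of a similar kind between consistent model selection and minimax prediction.

## 2 Study of particular spectra

In this section $p=\infty$. We begin with the spectra for which the two risks conflict. Define
$$\pi(\nu)=\sup\Big\{\frac{zs}{1+s}+(1-z)t:\ 0<z<1,\ s,t\ge0,\ z\phi(s)+(1-z)\phi(t)\le\nu z\Big\}.$$
Let $u_*=0.79681\ldots$ be the positive root of $-\log(1-u)=2u$, let $s_*>0$ solve $s(1+s)=u_*$, and put
$$\nu_*=s_*-\tfrac12\log(1+s_*)=0.31275\ldots$$

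**Theorem 6** *(i) Let $\lambda(k)=e^{-\nu(k-1)}$. Then $C_{\rm pr}=\max\{1,\pi(\nu)\}$, and $C_{\rm pr}=1$ if and only if $\nu\le\nu_*$. An estimator with a prediction constant smaller than $\pi(\nu)$ has $\mathbf E\|\hat\beta-\beta\|^2=\infty$ at every $\beta\in\ell_2$.*

*(ii) If $k^{-1}\log a_k$ is unbounded, as for the backward heat equation, then every estimator with a finite prediction constant has infinite estimation risk at every $\beta\in\ell_2$.*

*Proof.* (i) We have $x(j,k+1)\le\nu(k-j)+\nu$ and $F(k-j,m-k,\nu(k-j))\le(m-j)\pi(\nu)$. By Proposition 1,
$$h_1(m)\le m\max\{1,\pi(\nu)\}+O(\sqrt m).$$
Conversely, $x(0,k+1)\ge\nu k-\log D$, and a feasible triple $(z,s,t)$ stays feasible when $z$ increases. Taking $k=\lceil zm\rceil$ gives
$$\max_{k<m}F\big(k,m-k,x(0,k+1)\big)\ge(\pi(\nu)-o(1))m-2\sqrt{m\log D}-2\log D .\tag{2.1}$$
This proves the formula for $C_{\rm pr}$.

Suppose that $\hat\beta$ has finite estimation risk at some $\beta_0$. Then $\hat\beta(Y+X\beta_0)-\beta_0$ has finite risk at zero. By (1.10) and (2.1), the maximal prediction risk of $\hat\beta$ on $\beta_0+\mathcal S_m$ is at least $(\pi(\nu)-o(1))\sigma^2m$. On this set $r_\circ\le\sigma^2m+\|X\beta_0\|^2$. So every prediction constant of $\hat\beta$ is at least $\pi(\nu)$.

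To find the threshold, put $w=(1-z)/z$. The objective exceeds $1$ exactly when $w(t-1)>1/(1+s)$, and the constraint reads $\phi(s)+w\phi(t)\le\nu$. Therefore $\pi(\nu)>1$ if and only if
$$\nu>\min_{s\ge0,\ t>1}\Big\{\phi(s)+\frac{\phi(t)}{(t-1)(1+s)}\Big\}.$$
Differentiation shows that the minimum of $\phi(t)/(t-1)$ is $u_*/2$, attained at $t/(1+t)=u_*$. The minimum in $s$ is then attained at $s_*$ and equals $\phi(s_*)+s_*/2=\nu_*$.

(ii) Use the same translation and apply (1.10) with $k=m-1$, $\epsilon=1/4$, and $F\ge2x(0,m)$. □

The conflict is also visible for finite matrices. If $\nu>\nu_*$, then (1.10) and (2.1) with $m=p$ show that any estimator obeying (1.1) has an estimation risk at zero that is exponentially large in $p$.

For slower decay there is no conflict, although estimation may have a price of its own. Write $\mathrm{Li}_2(u)=\sum_{i\ge1}u^i/i^2$.

**Proposition 2** *(i) If $\log a_k=o(k)$, then $C_{\rm pr}=1$.*

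*(ii) If $\lambda(k)=e^{-\kappa(\sqrt k-1)}$, then*
$$C_{\rm est}=\max\Big\{1,\ \min_{0<u\le1}\frac{\kappa^2+\mathrm{Li}_2(u)}u-1\Big\}.$$
*Thus both oracles can be mimicked at once, with constants arbitrarily close to $1$, if and only if $\kappa\le\sqrt{2u_*-\mathrm{Li}_2(u_*)}=0.7247\ldots$*

*(iii) If $\lambda(k)=k^{-\alpha}$, then $C_{\rm est}=1$, and as $\alpha\to\infty$*
$$\inf_{\hat\beta}\sup_\beta\frac{\mathbf E\|\hat\beta-\beta\|^2}{R_\circ(\beta)}=(2+o(1))\,\alpha\log\alpha .$$

*Proof.* (i) This follows from (1.6).

(ii) Put $d=2\sqrt m/\kappa$. Then $2L_m\sim\kappa^2d$, and $\sum_{k\le m}(a_k/a_m)^i\sim d/i$ for each $i\ge1$. Expanding $\psi$ in a power series gives, for $0<u<1$,
$$\frac{a_m}{uV_m}\sum_{k\le m}\psi\Big(\frac{ua_k}{a_m}\Big)\to\frac{\mathrm{Li}_2(u)}u-1 .$$
The left side increases in $u$ and the limit is continuous on $[0,1]$. Hence the minima in (1.5), divided by $V_m$, converge to the stated minimum. The threshold follows because $2u-\mathrm{Li}_2(u)$ is maximal at $u_*$.

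(iii) We have $a_mL_m/V_m\le\min\{1,(\alpha+1)/m\}(\alpha+1)\log m$. This tends to zero as $m\to\infty$, and for $\alpha\ge2$ it never exceeds $(\alpha+1)\log(\alpha+1)$. With (1.4) and (1.7), this gives $C_{\rm est}=1$ and the upper bound.

For the lower bound we may assume that the risk at zero is at most $\alpha^2\sigma^2$. Take $m=\lceil\alpha/\log\alpha\rceil$, so that $V_m\sim a_m$ and $L_m\sim\alpha\log\alpha$. Then apply (1.11) and (1.4). □

## 3 Proofs

We take $\sigma=1$ and write
$$b_m=\sum_{k>m}\theta_k^2,\qquad B_m=\sum_{k>m}a_k\theta_k^2,\qquad d_k=(\check\theta_k-\theta_k)^2,\qquad \omega(v,y)=\frac{vy}{v+y},$$
with $\omega(0,0)=0$. In Sections 3.1 and 3.2, $K$ denotes constants depending only on $\delta$, and $C$ denotes absolute constants.

### 3.1 Auxiliary facts

The first lemma controls the noise on all intervals at once, in both losses.

**Lemma 1** *For every $l$ there is a random variable $\Delta_l\ge0$ with $\mathbf P\{\Delta_l>y\}\le Ke^{-y/K}$ such that, for all intervals $A=(i,i']\subset[1,l]$,*
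$$\Big|\sum_A(Z_k^2-1-\theta_k^2)\Big|\le\eta\|\theta\|_A^2+\eta(l-i)+\Delta_l,\tag{3.1}$$
$$\sum_Ad_k\le\omega(|A|,\|\theta\|_A^2)+\eta(l-i)+\Delta_l .\tag{3.2}$$
*Moreover, with $\mathcal E_l=\eta V_l+a_l\Delta_l$,*
$$\Big|\sum_Aa_k(Z_k^2-1-\theta_k^2)\Big|\le\eta\sum_Aa_k\theta_k^2+\mathcal E_l,\tag{3.3}$$
$$\sum_Aa_kd_k\le\min\Big\{\sum_Aa_k,\ \sum_Aa_k\theta_k^2\Big\}+\mathcal E_l .\tag{3.4}$$

*Proof.* In each of (3.1) and (3.2), subtract the first term on the right from the left side, and let $W_A$ be the larger of the two differences. We claim that
$$\mathbf P\{W_A>\tfrac34\eta|A|+y\}\le Ke^{-y/K},\qquad y\ge0.\tag{3.5}$$

The sum in (3.1) equals $\sum_A(\xi_k^2-1)+2\sum_A\theta_k\xi_k$. Bernstein's inequality handles the first part. For the second, use
$$\mathbf E\exp\Big\{\frac\eta2\Big(\pm2\sum_A\theta_k\xi_k-\eta\|\theta\|_A^2\Big)\Big\}=1 .$$

For (3.2), the oracle inequality for the Stein estimator [15, Lemma 3.10] states that on a complete block $G$ of length $T\ge4$
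$$\mathbf E\sum_Gd_k\le\omega(T,\|\theta\|_G^2)+4 .$$
The function $\omega$ is monotone and superadditive. So the complete blocks inside $A$ have total mean loss at most $\omega(|A|,\|\theta\|_A^2)+\eta|A|/2$. On every block $\|\check\theta-Z\|_G^2\le T$, and hence $\sum_Gd_k\le2\|\xi\|_G^2+2T$. The block losses are therefore independent and subexponential, uniformly in $\theta$. Apply Bernstein's inequality to the complete blocks inside $A$, and the last bound to the at most two other blocks meeting $A$. This proves (3.5).

Put $\Delta_l=\max_A[W_A-\eta(l-i)]_+$. There are $v$ nonempty intervals with $l-i=v$, so
$$\mathbf P\{\Delta_l>y\}\le\sum_{v\ge1}vKe^{-(y+\eta v/4)/K},$$
which is a bound of the required form.

For the weighted bounds, apply (3.1) and (3.2) to the intervals $A_y=\{k\in A:a_k>y\}$ and integrate over $y\in(0,a_l)$. If $A_y=(i,i']$ is nonempty, then $l-i\le\#\{1\le k\le l:a_k>y\}$. The integral of this count is $V_l$. Since $\omega(v,y)\le\min(v,y)$, we obtain (3.3) and (3.4). □

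We need two properties of the grid $\mathcal G$. First, each index $i$ has a grid point $i^+\ge i$ with $H_{i^+}\le(1+\delta)H_i$. Second, each interval $((1+\delta)^{v-1},(1+\delta)^v]$ of the real line contains $H_m$ for at most one $m\in\mathcal G$. By (1.4), the second property gives
$$\sum_{m\in\mathcal G}V_m^{-y}\le K(\delta,y),\qquad y>0.\tag{3.6}$$

The next two lemmas show that $\hat m$ and $\hat k$ are rarely too large.

**Lemma 2** *Let $m\in\mathcal G$, and suppose that $H_i+\sum_{i<k\le m}a_k\theta_k^2\le cH_m$ for some $i\ge1$. Then*
$$\mathbf P\{\operatorname{crit}(m)\le\operatorname{crit}(i^+)\}\le V_m^{-1-\delta/2}.$$

*Proof.* We have $H_{i^+}\le2cH_m$, so $i^+<m$. On the event in question,
$$\sum_{i^+<k\le m}a_kZ_k^2\ge V_m+(1+\delta-6c)H_m .$$
By the triangle inequality for the weighted norm, it follows that
$$\zeta:=\sum_{k\le m}a_k(\xi_k^2-1)\ge(1+\delta-6c-2\sqrt{3c})H_m\ge(1+\delta/2)U_m .$$
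Let $u$ be the minimizer in (1.5). Then
$$\log\mathbf Ee^{u\zeta/2}=\tfrac12\sum_{k\le m}\psi(ua_k)=uU_m/2-L_m\ge0 .$$
Markov's inequality bounds the probability by $\exp\{-L_m-\delta uU_m/4\}\le\exp\{-(1+\delta/2)L_m\}$. □

**Lemma 3** *If $1\le j<k$ and $b_j\le c\gamma_k$, then*
$$\mathbf P\{k\text{ is admitted}\}\le K\exp\{-x(j,k)-\delta\gamma_k/2\}.$$

*Proof.* The function $f(v)=\phi(v^2-1)$ satisfies $f(1)=f'(1)=0$ and $0\le f''\le2$ on $[1,\infty)$. Hence $f'^2\le4f$, and $\sqrt{I_A}$ is a $1$-Lipschitz function of $(Z_k)_{k\in A}$.

Let $J_l$ be the left side of (1.13) computed from $\xi$ instead of $Z$. By the Lipschitz property, (1.13) implies
$$\sqrt{J_l}\ge\sqrt{x(j,k)+\delta\gamma_l}-\sqrt{c\gamma_l}.$$
Since $x(j,k)\le\gamma_l$ and $2\sqrt{2c}=\delta/4$, this gives $J_l\ge x(j,k)+\frac34\delta\gamma_l$.

By the Chernoff bound for $\chi^2$ variables, each of the two independent terms of $J_l$ is stochastically dominated by a standard exponential variable. So $\mathbf P\{J_l\ge y\}\le(1+y)e^{-y}$. It remains to sum over $l\ge k$, using $\gamma_{l+1}\ge\gamma_l+1$. □

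When $p=\infty$, these two lemmas and the Borel–Cantelli lemma also show that $\hat m$ and $\hat k$ are well defined almost surely.

### 3.2 Proof of Theorem 3

**The estimation risk.** Write $\rho=R_*(\beta)=B_{m_0}+H_{m_0}\ge1$ and $m'=m_0^+$. Then $B_{m'}+H_{m'}\le(1+\delta)\rho$. Let $l_0$ be the largest index with
$$\min\{H_{l_0},\,a_{l_0}\gamma_{l_0}\}\le\rho/c .$$
Clearly $l_0\ge m'$. Let $\mathcal E$ denote $\mathcal E_l$ at $l=\max(l_0,\hat k,\hat m)$.

We first show that the loss $\Lambda=\sum_{k\in S}a_kd_k+\sum_{k\notin S}a_k\theta_k^2$ satisfies
$$(1-\eta)\Lambda\le V_{\hat m}+B_{\hat m}+3\mathcal E .\tag{3.7}$$
If $\hat m\le\hat k$, apply (3.4) to $[1,\hat m]$ and $(\hat m,\hat k]$.

Otherwise let $A=(\hat k,\hat\jmath]$. By the choice of $\hat\jmath$, we have $\sum_{i<k\le\hat\jmath}(Z_k^2-2)\le0$ for every $i\in[\hat k,\hat\jmath]$. Since $a_k$ is nondecreasing, summation by parts gives $\sum_Aa_k(Z_k^2-2)\le0$. Then (3.3) yields
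$$(1-\eta)\sum_Aa_k\theta_k^2\le\sum_Aa_k+\mathcal E .$$
Adding (3.4) for the two bands of $S$ proves (3.7).

Next we combine $\operatorname{crit}(\hat m)\le\operatorname{crit}(m')$ with (3.3). This gives
$$(1-\eta)(B_{\hat m}-B_{m'})\le(1+\delta)(H_{m'}-H_{\hat m})+\mathcal E\quad\text{if }\hat m\le m',$$
$$(1+\delta)(H_{\hat m}-H_{m'})\le(1+\eta)(B_{m'}-B_{\hat m})+\mathcal E\quad\text{if }\hat m>m'.$$
Since $\eta\le\delta$, in both cases $(1-\eta)(B_{\hat m}+H_{\hat m})\le(1+\delta)^2\rho+\mathcal E$. With (3.7), we get
$$(1-\eta)^2\Lambda\le(1+\delta)^2\rho+4\mathcal E .\tag{3.8}$$

It remains to bound $\mathbf E\mathcal E$. Put $q=1+\delta/4$. Since $\mathcal E_k\le V_k(1+\Delta_k)$, Hölder's inequality gives
$$\mathbf E\mathcal E\le\eta V_{l_0}+Ka_{l_0}+K\sum_{k>l_0}V_k\big[\mathbf P\{\hat m=k\}^{1/q}+\mathbf P\{\hat k=k\}^{1/q}\big].\tag{3.9}$$
The first term is at most $\eta\rho/c=\delta\rho$. By (1.4) and the definition of $l_0$, we have $a_{l_0}\log_+(a_{l_0}/D)\le\rho/c$. Hence $a_{l_0}\le\rho/(cN)+De^N$ for every $N>0$, and the second term is at most $\delta\rho+KD$.

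For grid points $k>l_0$, Lemma 2 applies with $i=m_0$. By (3.6), the terms involving $\hat m$ sum to at most $K$.

For the terms involving $\hat k$, fix $k>l_0$. Let $j\ge m_0$ be the smallest index with $a_{j+1}\gamma_k\ge\rho/c$. Then $j<k$ and $b_j\le\rho/a_{j+1}\le c\gamma_k$. Also $a_j\le\rho/c$: this follows from minimality if $j>m_0$, and from $a_{m_0}\le\rho$ otherwise. Lemma 3 gives
$$\mathbf P\{\hat k=k\}\le K\frac{D\rho}{a_k}e^{-\delta\gamma_k/2}.$$
Since $V_k\le ka_k$ and $a_k/D\le e^{\gamma_k}$,
$$\sum_{k>l_0}V_k\mathbf P\{\hat k=k\}^{1/q}\le KD\rho^{1/q}\sum_kke^{-\delta\gamma_k/(4q)}\le KD\rho^{1/q}.$$
By Young's inequality, (3.9) is at most $D(3\delta\rho+K)$. Substituting in (3.8),
$$\mathbf E\|\hat\beta-\beta\|^2\le D[(1+C\delta)\rho+K].\tag{3.10}$$

**The prediction risk.** Let $r=b_{m_1}+h_D(m_1)$ be the minimum in (1.8), and put $l_1=\min(p,\lfloor r/c\rfloor)\ge m_1$. For $k>l_1$, Lemma 3 with $j=m_1$ gives $\mathbf P\{\hat k=k\}\le Ke^{-\delta k/2}$. Let $\mathcal E'=\eta l+\Delta_l$ at $l=\max(l_1,\hat k)$. By the Cauchy–Schwarz inequality,
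$$\mathbf E\mathcal E'\le\delta r+K .\tag{3.11}$$

Consider first the loss $\Lambda_1=\sum_{k\le\hat k}d_k+b_{\hat k}$ incurred when only the first band is used. If $\hat k\ge m_1$, then (3.2) on $[1,m_1]$ and $(m_1,\hat k]$ gives $\Lambda_1\le r+2\mathcal E'$.

If $\hat k<m_1$, we use the fact that $\hat k+1$ is not admitted. There is then $1\le j\le\hat k$ such that, with $A=(j,\hat k]$ and $A'=(\hat k,m_1]$,
$$|A|\phi(\hat s_A)+|A'|\phi(\hat s_{A'})<x(j,\hat k+1)+\delta\gamma_{m_1}.$$
By (3.1), $(1-\eta)\|\theta\|_A^2\le|A|\hat s_A+\mathcal E'$, and likewise for $A'$. The function $\omega(|A|,\cdot)$ is concave, nondecreasing, $1$-Lipschitz, and zero at zero. So (3.2) on $[1,j]$ and on $A$ gives
$$\begin{aligned}(1-\eta)\Lambda_1&\le j+\frac{|A|\hat s_A}{1+\hat s_A}+|A'|\hat s_{A'}+b_{m_1}+4\mathcal E'\\
&\le j+F\big(|A|,|A'|,x(j,\hat k+1)+\delta\gamma_{m_1}\big)+b_{m_1}+4\mathcal E'\\
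&\le r+2\sqrt{\delta m_1\gamma_{m_1}}+2\delta\gamma_{m_1}+4\mathcal E' .\end{aligned}$$
The last step uses (1.3) and Proposition 1. Since $m_1\le r$ and $\gamma_{m_1}\le2r$, the two cases and (3.11) give
$$\mathbf E\Lambda_1\le(1+C\sqrt\delta)r+K.\tag{3.12}$$

Now let $A=(\hat\jmath,\hat m]$ be the second band, if it is present and nonempty. By (3.2) with $l=\hat m$, including it increases the loss by at most
$$-\frac{\|\theta\|_A^4}{|A|+\|\theta\|_A^2}+\eta|A|+\Delta_{\hat m}.$$
If $\|\theta\|_A^2\ge|A|/2$, the fraction is at least $|A|/6\ge\eta|A|$. Otherwise, note that $\sum_A(Z_k^2-2)\ge0$ by the choice of $\hat\jmath$. Then (3.1) gives $(1-3\eta)|A|/2\le\Delta_{\hat m}$, and so $\eta|A|\le\Delta_{\hat m}$. In both cases the increase is at most $2\Delta_{\hat m}$.

To bound its mean, let
$$\mathcal G_0=\{m\in\mathcal G:\ cH_m<2H_{m_1}\ \text{ or }\ cL_m<r\}.$$
At most $m_1+K$ grid points satisfy the first condition. By (1.4), at most $Kr$ satisfy the second. For $m\in\mathcal G\setminus\mathcal G_0$ we have $H_{m_1}+a_mb_{m_1}\le cH_m$, again by (1.4), so Lemma 2 applies with $i=m_1$. Therefore
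$$\mathbf E\Delta_{\hat m}\le\Big(\sum_{m\in\mathcal G_0}\mathbf E\Delta_m^2\Big)^{1/2}+K\sum_{m\in\mathcal G}V_m^{-1/2}\le K\sqrt r\le\delta r+K .$$
Together with (3.12), this bounds the prediction risk by $(1+C\sqrt\delta)r+K$. In view of (3.10), choosing $\delta$ as a small multiple of $\epsilon^2$ completes the proof. □

### 3.3 Proof of Theorem 4

By sufficiency and Jensen's inequality, we may assume that $\hat\beta$ is a function of $Z$. Write $\hat\theta_i=\sqrt{\lambda(i)}\,\hat\beta(i)$. We take $\epsilon<1/8$ and prove the bounds with a fixed multiple of $\epsilon$ in place of $\epsilon$. Now $K$ depends only on $\epsilon$.

The next lemma constructs a prior that is hard to distinguish from zero.

**Lemma 4** *Let $J$ be a finite set, $x>0$, and $\sum_{i\in J}\phi(s_i)\le x$. There are numbers $\mu_i$ and $v_i\ge0$ with*
$$\mu_i^2+v_i=(1-\epsilon)s_i,\qquad \frac{v_i}{1+v_i}\ge(1-\epsilon)\frac{s_i}{1+s_i},$$
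*and with the following property. Let $Q_0$ and $Q$ be product laws of $Z$ that agree outside $J$ and have marginals $\mathcal N(0,1)$ and $\mathcal N(\mu_i,1+v_i)$, respectively, on $J$. Then for every event $\Omega$*
$$Q(\Omega)\le e^{(1-\epsilon/4)x}Q_0(\Omega)+K/x .$$

*Proof.* Choose $M\ge1/\epsilon$ so that $(1-\epsilon)s/2\le(1-\epsilon/2)\phi(s)$ for $s\ge M$. Put $v_i=\min\{(1-\epsilon)s_i,M\}$ and define $\mu_i$ by the first relation. The second relation then holds as well.

Under $Q$, the $i$-th term of $\log(dQ/dQ_0)$ has mean $\mu_i^2/2+\phi(v_i)$. This mean is at most $(1-\epsilon/2)\phi(s_i)$, by convexity of $\phi$ if $\mu_i=0$ and by the choice of $M$ otherwise. The variance of the term is $\mu_i^2(1+v_i)+v_i^2/2$, which is at most $K$ times its mean because $v_i\le M$. By Chebyshev's inequality,
$$Q\{\log(dQ/dQ_0)>(1-\epsilon/4)x\}\le K/x,$$
and the claim follows. □

We also use the following fact. Let $|\cdot|$ be a weighted Euclidean seminorm and let $\theta$ be Gaussian with $\mathbf E|\theta|^2=W$. Then
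$$\mathbf P\{|\hat\theta|^2>\epsilon^2W\}\le\epsilon^2\quad\Longrightarrow\quad\mathbf E|\hat\theta-\theta|^2\ge(1-4\epsilon)W.\tag{3.13}$$
Indeed, off the event on the left, $|\hat\theta-\theta|^2\ge|\theta|^2-2\epsilon\sqrt W|\theta|$. The event itself contributes at most $\sqrt3\,\epsilon W$ to $\mathbf E|\theta|^2$, since $\mathbf E|\theta|^4\le3W^2$.

Finally, Gaussian priors with variances tending to infinity show that the maximal prediction and estimation risks over $\mathcal S_m$ are always at least $m$ and $V_m$.

**The prediction risk.** Fix $0\le j\le k<m$ and put $x=x(j,k+1)$. Assume that the estimation risk is at most $DH_j$ on $\mathcal S_j$, where $\mathcal S_0=\{0\}$ and $H_0=1$. We prove that
$$\sup_{\beta\in\mathcal S_m}\mathbf E\|\hat\theta-\theta\|^2\ge(1-5\epsilon)\big[j+F(k-j,m-k,x)\big]-\epsilon\gamma_m-K.\tag{3.14}$$
The case $j=0$ is (1.10). Under (1.2) the assumption holds for every $j$, so (3.14) and $\gamma_m\le2h_D(m)$ give (1.9).

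Let $x_0=x_0(\epsilon)$ be a large constant. If $x\le x_0$, then (1.6) gives $j+F\le(1+\epsilon)m+K$, and (3.14) follows from the lower bound $m$.

Suppose $x>x_0$, and let $(s,t)$ attain the maximum defining $F$. Apply Lemma 4 on $J=(j,m]$, with $s_i=s$ on $(j,k]$ and $s_i=t$ on $A=(k,m]$. Draw independent coordinates
$$\theta_i\sim\mathcal N(0,1/\epsilon)\ \ (i\le j),\qquad \theta_i\sim\mathcal N(\mu_i,v_i)\ \ (i\in J),\qquad\theta_i=0\ \ (i>m).$$
Let $Q$ be the resulting law of $Z$, and let $Q_0$ be the law obtained by setting $\theta_i=0$ on $J$. Summing posterior variances shows that the coordinates $i\le k$ contribute at least
$$(1-\epsilon)\Big[j+\frac{(k-j)s}{1+s}\Big]\tag{3.15}$$
to the Bayes risk.

Put $W=\mathbf E\|\theta\|_A^2=(1-\epsilon)(m-k)t$. If $W<\epsilon\gamma_m$, then (3.15) already proves (3.14).

Otherwise let $\Omega=\{\|\hat\theta\|_A^2>\epsilon^2W\}$. Since $x>0$, we have $\log a_j\le x(0,m)$, and (1.4) gives $H_j\le4a_j\gamma_m$. Under $Q_0$ the signal lies in $\mathcal S_j$. So the assumed risk bound and Markov's inequality give
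$$Q_0(\Omega)\le\frac{DH_j}{a_{k+1}\epsilon^2W}\le4\epsilon^{-3}e^{-x}.$$
By Lemma 4, $Q(\Omega)\le4\epsilon^{-3}e^{-\epsilon x/4}+K/x\le\epsilon^2$ if $x_0$ is large enough. By (3.13), the coordinates in $A$ contribute at least $(1-4\epsilon)W$. Adding (3.15) proves (3.14).

**The estimation risk.** In proving (1.11) we may assume $U_m>V_m$. Apply Lemma 4 with $J=[1,m]$, $x=L_m$, and the numbers $s_i$ attaining $U_m$. Draw $\theta_i\sim\mathcal N(\mu_i,v_i)$ independently on $J$, set $\theta_i=0$ elsewhere, and let $Q_0$ be the law of pure noise.

Put $|\theta|^2=\sum_{i\le m}a_i\theta_i^2$. Then $W=(1-\epsilon)U_m\ge V_m/2$. The event $\Omega=\{|\hat\theta|^2>\epsilon^2W\}$ has $Q_0(\Omega)\le2D\epsilon^{-2}e^{-L_m}$. Hence
$$Q(\Omega)\le2D\epsilon^{-2}e^{-\epsilon L_m/4}+K/L_m,$$
which is at most $\epsilon^2$ once $L_m/(1+\log D)$ exceeds a constant depending on $\epsilon$. By (3.13), the Bayes risk is then at least $(1-5\epsilon)U_m$. □
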